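\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\def\flow{f_{\mathrm{low}}}
\def\R{\mathbb{R}}
\def\T{\mathrm{T}}
\def\cO{\mathcal{O}}
\def\cR{c_{\mathcal{R}}}
\def\cN{c_{\mathcal{N}}}

\begin{document}

\title{A short complexity proof for a restarted nonlinear conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A suitable restart condition gives nonlinear conjugate gradient methods a
worst-case guarantee on nonconvex problems, as shown by
Chan-{}-Renous-Legoubin and Royer. Their proof sorts the iterations into two
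classes, treats unit and backtracked steps separately within each class, and
then counts the classes one at a time.

We prove the same theorem with one estimate and one count. The idea is to fix
the desired decrease in advance and to examine a single trial step, the last one
whose predicted decrease meets this target. The proof is self-contained, keeps
the original assumptions and constants, and replaces the sum of two terms in the
original bound by their maximum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the unconstrained problem
\begin{equation}
\label{eq:pb}
	\min_{x \in \R^n} f(x),
\end{equation}
whose objective is bounded below and has a Lipschitz continuous gradient, but
need not be convex. For $\epsilon \in (0,1)$, the iteration complexity of a
method is the number of steps it may take to find a point $x$ with
\begin{equation}
\label{eq:epspoint}
	\|\nabla f(x)\| \le \epsilon,
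\end{equation}
the norm being Euclidean. For gradient descent this number is
$\cO(\epsilon^{-2})$, and the exponent is sharp~\cite{CGT}. Line-search methods
with gradient-related directions obey a bound of the same order~\cite{CST}.

Nonlinear conjugate gradient (CG) directions need not be gradient-related.
Chan-{}-Renous-Legoubin and Royer~\cite{CR} control them by a restart condition
that involves two powers of the gradient norm, a device later carried over to
noisy problems~\cite{BOR}. Their main result~\cite[Theorem 3.1]{CR} is an
explicit iteration bound, valid for any choice of the CG parameter. It rests on
one decrease lemma for restarted iterations and another for the remaining ones.
Each lemma distinguishes unit steps from backtracked steps, and handles the
latter by deriving a stepsize bound from a rejected trial. The same distinction
is found in a recent analysis of restarted spectral CG
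methods~\cite[Lemmas 3.3 and 3.4]{MMMC}.

The underlying line-search theory is classical. It goes back to
Armijo~\cite{Armijo}, and the practice of measuring the decrease along $d$ by
$(\nabla f(x)^\T d/\|d\|)^2$ is that of Warth and Werner~\cite{WW}. A concise
standard argument shows that all stepsizes below a threshold are accepted,
deduces a lower bound on the stepsize, and converts it into a decrease. See
\cite[Lemma 7]{BAC} and \cite[Appendix B.3]{CLW} for gradient-related
directions. Counting iterations through the smallest guaranteed decrease is
standard as well~\cite[Theorem 3]{BAC}.

This paper gives a shorter proof of the theorem of~\cite{CR}. We choose one
target for the whole run and use it to select one trial step per iteration. That
step meets the target by construction, and a single line shows that it passes
the Armijo test. The unit step needs no special treatment, rejected steps are
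never examined, and the iterations are not partitioned. The decrease estimate
itself is a form of the classical one. What we contribute is this more direct
route to the theorem, together with a sharper bound.

Section~\ref{sec:ncg} recalls the algorithm. Section~\ref{sec:wcc} contains the
proof, followed by a comparison with the original analysis, and
Section~\ref{sec:conc} concludes.

\section{Nonlinear conjugate gradient framework}
\label{sec:ncg}

We first fix notation, then state the method of~\cite{CR} and the one property
of its directions that will be needed.

\subsection{Nonlinear conjugate gradient}

Write $g_k=\nabla f(x_k)$. A nonlinear CG method moves from $x_k$ along a
direction $d_k$, obtained by adding a multiple $\beta_k d_{k-1}$ of the previous
direction to $-g_k$. Many formulas for $\beta_k$ are in use~\cite{HZ}; here it
may be any real number. We set
\[
	s_k := -g_k^\T d_k,
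\]
so that $\alpha s_k$ is the decrease predicted by the linear model of $f$ for
the step $\alpha d_k$.

\subsection{Nonlinear CG with modified restart}

Algorithm~\ref{alg:algo} is \cite[Algorithm 1]{CR} in this notation, with an
explicit stop at exact stationary points.

\begin{algorithm}[ht!]
\caption{Restarted nonlinear CG~\cite{CR}}
\label{alg:algo}
\begin{algorithmic}
	\STATE \emph{Data:} $x_0 \in \R^n$; $\eta,\theta \in (0,1)$;
	$\sigma \in (0,1]$; $\kappa \ge 1$; $p,q \ge 0$. Let $d_0=-g_0$.
	\FOR{$k=0,1,2,\dots$, as long as $g_k \neq 0$,}
		\STATE Let $\alpha_k$ be the first $\alpha$ in the sequence
		$1,\theta,\theta^2,\dots$ for which
		\begin{equation}
		\label{eq:armijo}
			f(x_k+\alpha d_k) < f(x_k) - \eta\,\alpha s_k.
		\end{equation}
		\STATE Let $x_{k+1}=x_k+\alpha_k d_k$ and
		$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ for some $\beta_{k+1} \in \R$.
		\STATE \emph{Restart:} replace $d_{k+1}$ by $-g_{k+1}$ if
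		$s_{k+1} \le \sigma\|g_{k+1}\|^{1+p}$ or
		$\|d_{k+1}\| \ge \kappa\|g_{k+1}\|^q$.
	\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, $d_k$ and $s_k$ refer to the direction that the line search
actually uses. By construction,
\begin{equation}
\label{eq:dir}
	d_k=-g_k \qquad \mbox{or} \qquad
	\Big(\, s_k \ge \sigma\|g_k\|^{1+p} \ \mbox{ and } \
	\|d_k\| \le \kappa\|g_k\|^q \,\Big).
\end{equation}
In particular, $s_k>0$ and $d_k \neq 0$ at every iteration performed.

\section{Complexity analysis}
\label{sec:wcc}

The whole argument consists of Lemma~\ref{le:dec} and the proof of
Theorem~\ref{th:main}. The material after that proof draws consequences and
makes comparisons.

\subsection{Decrease lemma}

The hypotheses on problem~\eqref{eq:pb} are those of~\cite{CR}.

\begin{assumption}
\label{as:lip}
	The function $f$ is differentiable and, for some $L>0$,
	$\|\nabla f(x)-\nabla f(y)\| \le L\|x-y\|$ for all $x,y \in \R^n$.
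\end{assumption}

\begin{assumption}
\label{as:low}
	The function $f$ is bounded below on $\R^n$ by a constant $\flow$.
\end{assumption}

We abbreviate
\[
	\gamma := \frac{2(1-\eta)\theta}{L}, \qquad \Delta := f(x_0)-\flow.
\]
The lemma identifies targets $\delta$ that the line search is sure to meet.

\begin{lemma}
\label{le:dec}
	Under Assumption~\ref{as:lip}, suppose that
	\begin{equation}
	\label{eq:target}
		0 < \delta \le
		\min\left\{ s_k,\ \gamma\,\frac{s_k^2}{\|d_k\|^2} \right\}.
	\end{equation}
	Then the $k$th line search terminates with $\alpha_k s_k \ge \delta$, and
	hence $f(x_k)-f(x_{k+1}) > \eta\delta$.
\end{lemma}

\begin{proof}
	As $0<\delta \le s_k$, the sequence $1,\theta,\theta^2,\dots$ has a last
	term $\alpha$ with $\alpha s_k \ge \delta$. Then
	$\theta\alpha s_k < \delta \le \gamma s_k^2/\|d_k\|^2$, which gives
	$\frac{L}{2}\alpha\|d_k\|^2 < (1-\eta)s_k$. By Assumption~\ref{as:lip},
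	\[
		f(x_k+\alpha d_k)-f(x_k)
		\le \int_0^\alpha \big(Lt\|d_k\|^2-s_k\big)\,\mathrm{d}t
		= \alpha\big(\tfrac{L}{2}\alpha\|d_k\|^2-s_k\big)
		< -\eta\,\alpha s_k,
	\]
	the integrand being an upper bound on $\nabla f(x_k+td_k)^\T d_k$. So
	$\alpha$ satisfies~\eqref{eq:armijo}, and the search stops at some
	$\alpha_k \ge \alpha$.
\end{proof}

\subsection{Main results}

The bound of \cite[Theorem 3.1]{CR} is
\begin{equation}
\label{eq:Keps}
	K_\epsilon := \left\lfloor \frac{\Delta}{\cR}\,\epsilon^{-2}
	+ \frac{\Delta}{\cN}\,\epsilon^{-m} \right\rfloor,
\end{equation}
where, in our notation,
\[
	m=\max\{1+p,\,2(1+p-q)\}, \qquad
	\cR=\eta\min\{1,\gamma\}, \qquad
	\cN=\eta\min\left\{\sigma,\frac{\gamma\sigma^2}{\kappa^2}\right\}.
\]
We obtain it by using the same target at every iteration, namely
\begin{equation}
\label{eq:delta}
	\delta_\epsilon := \min\left\{ \epsilon^2,\ \gamma\epsilon^2,\
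	\sigma\epsilon^{1+p},\
	\frac{\gamma\sigma^2}{\kappa^2}\,\epsilon^{2(1+p-q)} \right\}.
\end{equation}

\begin{theorem}
\label{th:main}
	Under Assumptions~\ref{as:lip} and~\ref{as:low}, let $\epsilon \in (0,1)$
	and $1+p-q \ge 0$. Then Algorithm~\ref{alg:algo} produces an iterate $x_K$
	that satisfies~\eqref{eq:epspoint}, with
	\begin{equation}
	\label{eq:main}
		K \le \frac{\Delta}{\eta\delta_\epsilon}
		\le \max\left\{ \frac{\Delta}{\cR}\,\epsilon^{-2},\
		\frac{\Delta}{\cN}\,\epsilon^{-m} \right\}.
	\end{equation}
	In particular, $K \le K_\epsilon$.
\end{theorem}

\begin{proof}
	By~\eqref{eq:dir}, the pair $(s_k,\,s_k/\|d_k\|)$ is componentwise at least
	\[
		\big(\|g_k\|^2,\ \|g_k\|\big) \qquad \mbox{or} \qquad
		\Big(\sigma\|g_k\|^{1+p},\ \frac{\sigma}{\kappa}\|g_k\|^{1+p-q}\Big).
	\]
	All exponents are nonnegative, so $\delta_\epsilon$
	satisfies~\eqref{eq:target} whenever $\|g_k\|>\epsilon$. If
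	$\|g_k\|>\epsilon$ for $k=0,\dots,K-1$, Lemma~\ref{le:dec} therefore gives
	\[
		K\eta\delta_\epsilon \le f(x_0)-f(x_K) \le \Delta.
	\]
	Thus a first iterate satisfying~\eqref{eq:epspoint} exists, and its index
	obeys the left inequality in~\eqref{eq:main}. For the right one, the first
	two entries of~\eqref{eq:delta} are at least $\cR\epsilon^2/\eta$, and the
	last two are at least $\cN\epsilon^m/\eta$ because $\epsilon<1$.
\end{proof}

The point $x_K$ is computed from the $K$ gradients $g_0,\dots,g_{K-1}$, so the
gradient evaluations needed to reach it obey the same bound. This completes the
proof of \cite[Theorem 3.1]{CR}.

The lemmas of~\cite{CR} also serve to bound the work inside each line search
when $1+p-2q=0$. Another choice of target does this here.

\begin{corollary}
\label{co:evals}
	In the setting of Theorem~\ref{th:main}, let $1+p-2q=0$. Then each line
	search backtracks at most
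	\[
		J := \left\lfloor \log_\theta
		\min\left\{1,\frac{\gamma\sigma}{\kappa^2}\right\} \right\rfloor
	\]
	times, so that $x_K$ is reached after evaluating $f$ at no more than
	$(J+1)K$ trial points.
\end{corollary}

\begin{proof}
	Since $2q=1+p$ and $\sigma \le 1 \le \kappa$, property~\eqref{eq:dir} gives
	$s_k/\|d_k\|^2 \ge \sigma/\kappa^2$. Lemma~\ref{le:dec} then applies to
	$\delta=s_k\min\{1,\gamma\sigma/\kappa^2\}$, and yields
	$\alpha_k \ge \min\{1,\gamma\sigma/\kappa^2\}$.
\end{proof}

\subsection{Interpretation of the proof and of the bounds}

Table~\ref{tab:compare} lists what has been removed from the original argument.
That argument starts from the step the algorithm accepts, and must ask whether a
rejected step preceded it. The step used in Lemma~\ref{le:dec} is defined
without reference to the outcome of any Armijo test, so the question does not
arise. Exhibiting this step proves termination and sufficient decrease at once.
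The restart rule then enters only through the first display in the proof of
Theorem~\ref{th:main}.

\begin{table}[ht!]
\centering
\begin{tabular}{l||l|l}
	& Proof in~\cite{CR} & Present proof \\
	\hline
	Decrease lemmas & two & one \\
	Unit or backtracked step & two cases per lemma & no distinction \\
	Termination of the search & logarithmic bound & from the chosen step \\
	Stepsize bound in terms of $\|g_k\|$ & required & not required \\
	Counting & two index sets & one sum \\
	Final bound & sum of two terms & their maximum
\end{tabular}
\caption{Ingredients of the two proofs of the iteration bound.}
\label{tab:compare}
\end{table}

Passing from a sum to a maximum gains at most a factor of two, but it makes the
bound easier to read. Suppose that $p<1$ and $p<q \le 1+p$, as for the choices
$q=(1+p)/2$, $p<1$, studied in~\cite{CR}. Then $m<2$, so for small $\epsilon$
the bound~\eqref{eq:main} equals $\Delta\epsilon^{-2}/\cR$. This is the usual
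guarantee for gradient descent with the same line search, constant
included~\cite[Theorem 8]{BAC}. Lemma~\ref{le:dec} also explains why the second
term plays no asymptotic role.

\begin{proposition}
\label{pr:finite}
	Under Assumptions~\ref{as:lip} and~\ref{as:low}, let $p<q \le 1+p$ and
	$\rho:=(\sigma/\kappa)^{1/(q-p)}$. Over the entire run of
	Algorithm~\ref{alg:algo}, the number of iterations with $d_k \neq -g_k$ is
	at most
	\[
		\frac{\Delta}{\eta\min\{\sigma\rho^{1+p},\,\gamma\rho^2\}}.
	\]
\end{proposition}

\begin{proof}
	At such an iteration, \eqref{eq:dir} and the Cauchy--Schwarz inequality give
	\[
		\sigma\|g_k\|^{1+p} \le s_k \le \|g_k\|\,\|d_k\|
		\le \kappa\|g_k\|^{1+q},
	\]
	so $\|g_k\| \ge \rho$. It follows that $s_k \ge \sigma\rho^{1+p}$ and
	$s_k/\|d_k\| \ge (\sigma/\kappa)\rho^{1+p-q}=\rho$. By Lemma~\ref{le:dec},
	$f$ drops by more than $\eta\min\{\sigma\rho^{1+p},\gamma\rho^2\}$. No
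	iteration increases $f$, and the total decrease is at most $\Delta$.
\end{proof}

For these exponents, the $\cO(\epsilon^{-m})$ count of non-restarted iterations
in~\cite{CR} can thus be replaced by a constant, and an infinite run eventually
coincides with gradient descent. This may happen very late. The parameters
$\sigma=10^{-2}$, $\kappa=10^2$ and $q=(1+p)/2$ of the experiments in~\cite{CR}
give $\rho \le 10^{-8}$, well below the tolerances used there.

\section{Conclusion}
\label{sec:conc}

The complexity theorem for restarted nonlinear CG follows from checking one
trial step per iteration against a fixed target. The resulting bound is never
larger than the original one, for any admissible choice of parameters. Since the
directions enter only through~\eqref{eq:dir}, the proof applies unchanged to any
other directions safeguarded by the same restart rule. For the same reason, it
cannot show an advantage over gradient descent, which also
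satisfies~\eqref{eq:dir}. Such a result would have to use the formula for
$\beta_k$.

\end{document}
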